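# ACCELERATED JKO SCHEMES: SHARP CONVERGENCE TO THE WASSERSTEIN ACCELERATED INFORMATION GRADIENT FLOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A-JKO and IA-JKO are variational discretizations of the Wasserstein Accelerated Information Gradient Flow (AIGF). They are known to converge along a subsequence, without a rate, provided that their iterates satisfy uniform regularity bounds. We prove that IA-JKO converges to every Lipschitz solution of the AIGF, with no hypothesis on the iterates. If the solution has regularity $C^{1,\theta}$, $0\le\theta\le1$, the KL divergence and the squared errors in particle position and velocity are $O(\bar\tau^{1+\theta})$, where $\bar\tau$ is the largest step. The exponent is optimal for every $\theta$. The estimate allows nonuniform grids, inexact minimization and the Nesterov friction $3/t$. A-JKO has the same rate when its velocities are uniformly Lipschitz. We deduce this property, and the absence of folding, from the data for smooth targets and smooth priors with bounded score.

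## 1 INTRODUCTION

The Wasserstein gradient flow of the KL divergence carries a prior to a target density, and the JKO scheme approximates it by successive proximal steps (Jordan et al., 1998). For convex energies this approximation is well understood. Its error is bounded in terms of the step size, and nothing has to be assumed about the iterates (Ambrosio et al., 2008).

Adding momentum gives the AIGF, a counterpart of Nesterov's differential equation for probability measures (Taghvaei & Mehta, 2019; Wang & Li, 2022). Anonymous (2026) proposed two proximal schemes for it, A-JKO and IA-JKO. The main theorem there (Theorem 2) gives convergence in $W_2$ along a subsequence. It assumes that the extrapolation never folds, that the discrete velocities are uniformly Lipschitz, that the discrete forces have uniform linear growth, and that certain residuals are small. These are all properties of the unknown iterates. They do not follow from the energy estimate, because the limit equation is hyperbolic and has no smoothing effect.

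This leaves the following question:

> *Do accelerated JKO schemes converge when nothing is assumed about their iterates, and what is the exact order of their error?*

Our approach is to compare each proximal step with a transport map built from the mollified exact flow, and to measure the difference in relative entropy. Every derivative then falls on the exact flow.

**Contributions.**

- We prove that IA-JKO has squared error $O(\bar\tau^{1+\theta})$ for solutions of regularity $C^{1,\theta}$, including the Lipschitz case $\theta=0$. The iterates are subject to no regularity assumption, and the density error is measured in KL.
- We prove the same rate for A-JKO under a Lipschitz bound on its velocities, and establish that bound for a class of smooth data. For these data, both schemes converge at first order on an initial time interval under hypotheses on the data alone.
- We prove a matching lower bound for every $\theta\in[0,1]$.

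## 2 RELATED WORK

**Momentum in Wasserstein Space.** The closest results are Theorem 2 of Anonymous (2026) and the convergence theorem for A-JKO of Lee & Nitanda (2026). Both are subsequential and assume regularity of the iterates. Chen et al. (2023) and Tang et al. (2026) study how fast accelerated dynamics decrease the objective. Our subject is the distance between a scheme and its flow.

**Variational Schemes for Fluids.** For the KL energy, the AIGF is a damped isothermal Euler system. Optimal transport discretizations of gas dynamics go back to Gangbo & Westdickenberg (2009). Cavalletti et al. (2019) minimize over monotone maps and obtain measure-valued solutions. Miroshnikov & Tzavaras (2014) prove a relative entropy error estimate for a variational scheme in elastodynamics. Gallouët et al. (2022) prove one for a regularized particle method for barotropic fluids with $C^{2,1}$ velocity. Their bound on the squared error contains $\varepsilon+\tau/\varepsilon$, so it is at best of order $\tau^{1/2}$. None of these results covers A-JKO or IA-JKO.

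**Techniques.** The relative entropy method is due to Dafermos (1979) and DiPerna (1979). We combine it with convexity along generalized geodesics (Ambrosio et al., 2008), a commutator cancellation in the manner of Constantin et al. (1994), and a weighted Pinsker inequality related to those of Bolley & Villani (2005). Appendix C adapts the uniformly local energy estimates of Kato (1975) to discrete time.

## 3 PRELIMINARIES

We write $\iota$ for the identity map and $\langle x\rangle=(1+|x|^2)^{1/2}$. The norm and inner product of $L^2(\rho)$ are $\|\cdot\|_\rho$ and $(\cdot,\cdot)_\rho$. The target $\pi=e^{-V}$ is a probability density on $\mathbb R^d$, and $E(\rho)=\mathrm{KL}(\rho\|\pi)$.

**Accelerated Information Gradient Flow.** In terms of the density $\bar\rho_t=e^{\bar\ell_t}$ and the velocity $\bar v_t=\nabla\Phi_t$, the flow with friction $\alpha(t)$ is

$$
\partial_t\bar\ell+\bar v\cdot\nabla\bar\ell+\nabla\cdot\bar v=0,\qquad
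\partial_t\bar v+(\bar v\cdot\nabla)\bar v+\alpha\bar v+\nabla(\bar\ell+V)=0, \tag{1}
$$

with $\bar\rho_0=\rho_0$ and $\bar v_0=0$. Let $\bar X_t$ be the flow map of $\bar v$, and let $\bar U_t=\bar v_t\circ\bar X_t$.

**The Two Schemes.** Fix a grid $0=t_0<\dots<t_K=T$ and frictions $\alpha_k\ge0$. Put

$$
\tau_k=t_{k+1}-t_k,\quad \bar\tau=\max_k\tau_k,\quad \beta_k=(1+\alpha_k\tau_k)^{-1},\quad s_k=\beta_k\tau_k^2,\quad Y_k=\iota+\beta_k\tau_kv_k .
$$

Starting from $\rho_0$ and $v_0=0$, each scheme selects a map $M_k$ and sets

$$
\rho_{k+1}=(M_k)_\sharp\rho_k,\qquad v_{k+1}\circ M_k=(M_k-\iota)/\tau_k. \tag{2}
$$

**Definition 1** (A-JKO). Let $\mu_k=(Y_k)_\sharp\rho_k$, and let $\rho_{k+1}$ minimize $E+W_2^2(\mu_k,\cdot)/(2s_k)$. Then $M_k=T_k\circ Y_k$, where $T_k$ is the Brenier map from $\mu_k$ to $\rho_{k+1}$.

**Definition 2** (IA-JKO with tolerances $\varepsilon_k\ge0$). Let $\mathcal C_k\subset L^2(\rho_k;\mathbb R^d)$ be the cone of gradients of convex functions, and let

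$$
J_k(M)=E(M_\sharp\rho_k)+\frac1{2s_k}\|M-Y_k\|_{\rho_k}^2 .
$$

Then $M_k$ is any element of $\mathcal C_k$ with $J_k(M_k)\le\inf_{\mathcal C_k}J_k+\varepsilon_k$.

By Brenier's theorem, the case $\varepsilon_k=0$ is the IA-JKO scheme of Anonymous (2026). Since $J_k(M_k)<\infty$, the measure $\rho_{k+1}$ has a density. Hence $M_k$ is essentially injective, and (2) defines $v_{k+1}$.

**Error.** The discrete particles are $X_k=M_{k-1}\circ\dots\circ M_0$, with velocities $U_k=v_k\circ X_k$. We study

$$
\mathrm{Err}_k=\mathrm{KL}(\rho_k\|\bar\rho_{t_k})+\|X_k-\bar X_{t_k}\|_{\rho_0}^2+\|U_k-\bar U_{t_k}\|_{\rho_0}^2 .
$$

It controls the squared $W_2$ and total variation distances between $\rho_k$ and $\bar\rho_{t_k}$.

## 4 DISCRETIZATION ERROR FOR THE WASSERSTEIN-AIGF

### 4.1 Implicitly Accelerated-JKO

A solution of (1) has *class 0* if its velocity is Lipschitz and its score $\nabla\bar\ell$ grows at most linearly. It has *class $\theta$* if, in addition, $D\bar v$, $\nabla\bar\ell$ and $D^2V$ are $\theta$-Hölder and $\rho_0$ has a moment of order $2+2\theta$. Definition 3 gives the details.

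**Theorem 1** (Convergence rate; abbreviated). *Let $\nabla V$ be Lipschitz, and let $\alpha$ be Lipschitz or of the form $c/t$. If (1) has a solution of class $\theta$ on $[0,T]$, then on every sufficiently fine grid IA-JKO satisfies*

$$
\max_{k\le K}\mathrm{Err}_k\le C\Big(\bar\tau^{1+\theta}+\sum_k\varepsilon_k/\tau_k\Big).
$$

The full statement is Theorem 4 in Appendix A.

**Remark 1** (Comparison with Anonymous (2026)). The limit constructed there has a Lipschitz velocity and inherits the assumed linear growth of the score, so it has class 0. Theorem 4 therefore applies in that setting. It upgrades the conclusion to convergence of the whole family, in KL and with an error bound. For IA-JKO it uses none of Assumptions 4, 5, 7 and 8 of that paper.

### 4.2 Accelerated-JKO

The A-JKO map $T_k\circ Y_k$ need not be a gradient, so the convexity argument used for IA-JKO is unavailable. We use convexity of KL under linear interpolation of densities, together with a regularity theory for the iterates.

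**Theorem 2** (A-JKO; abbreviated). *A-JKO has the rate of Theorem 1 whenever its velocities are uniformly Lipschitz. Suppose that $D^2V$ and $\nabla\log\rho_0$ are bounded with all their derivatives, that $\rho_0$ has a fourth moment, and that $\alpha$ is Lipschitz. Then, on a time interval determined by the data, (1) has a smooth solution, A-JKO does not fold on fine grids, and both schemes satisfy $\mathrm{Err}_k\le C\bar\tau^2$. If $\langle x\rangle D^3V$ is bounded, this holds on every interval $[0,T]$ on which the exact solution is smooth.*

The first sentence is part of Theorem 4. The rest is Theorem 6 in Appendix C. For example, one may take $\rho_0\propto e^{-\langle x\rangle}$ and any smooth $V$ that is quadratic outside a ball. No convexity is needed.

## 5 OPTIMALITY OF THE RATE

An implicit step damps sound waves. Over a time of order one, it removes a fixed fraction of the energy of a wave of frequency $\tau^{-1/2}$. In class $\theta$, such a wave can have energy of order $\tau^{1+\theta}$.

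**Theorem 3** (Lower bound; abbreviated). *For each $\theta\in[0,1]$, the worst error of exact IA-JKO with step $\tau$, over solutions of class $\theta$ with suitable fixed bounds, is at least $c\tau^{1+\theta}$.*

The full statement is Theorem 5 in Appendix B.

**Remark 2** (More smoothness does not help). Take $\pi=\mathcal N(0,1)$, $\rho_0=\mathcal N(1,1)$, $\alpha=0$ and $\tau=1/K$. Then $\bar\rho_t=\mathcal N(\cos t,1)$. Among measures with a given mean, the translate of $\pi$ minimizes both terms of either proximal objective. Both schemes therefore give $\rho_k=\mathcal N(\mathrm{Re}(1+i\tau)^{-k},1)$, and $\mathrm{KL}(\rho_K\|\bar\rho_1)\sim\tau^2\cos^2(1)/8$.

## 6 CONCLUSION

We have determined the order of convergence of IA-JKO in each class between Lipschitz and $C^{1,1}$, with no assumption on its iterates. We have also shown that A-JKO propagates regularity. The estimates concern finite time intervals before shocks form. For A-JKO with a prior of unbounded score, such as a Gaussian, the Lipschitz bound on the velocities remains a hypothesis. IA-JKO needs no such hypothesis.

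## A PROOFS

### A.1 Assumptions

Fix $L\ge1$, $T>0$ and $\theta\in[0,1]$. In this appendix, $C$ and the constants in $O(\cdot)$ depend only on $d$, $L$ and an upper bound for $T$. We take $\bar\tau$ below a threshold with the same dependence. In particular $\bar\tau L\le\frac12$.

**Assumption 1** (Target). *$V\in C^1$, $\int e^{-V}=1$, $|\nabla V(0)|\le L$, and $\nabla V$ is $L$-Lipschitz.*

**Assumption 2** (Friction). *One of the following holds.*

- *(a) $\alpha:[0,T]\to[0,L]$ is measurable and $\alpha_k\in[0,L]$. We put $\kappa_k=\big|\alpha_k-\tau_k^{-1}\int_{t_k}^{t_{k+1}}\alpha\big|$.*
- *(b) $\alpha(t)=c/t$ and $\alpha_k=c/t_{k+1}$, with $0<c\le L$. We put $\kappa_k=0$.*

In both cases $\alpha_k\tau_k\le L$ and $\kappa_k\le L$. For $\alpha_k=\alpha(t_k)$, we have $\max_k\kappa_k\to0$ if $\alpha$ is continuous, and $\kappa_k\le\mathrm{Lip}(\alpha)\bar\tau$ if it is Lipschitz.

### A.2 Definition of AIGF Solutions

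**Definition 3** (Solution of class $\theta$). The pair $(\bar\ell,\bar v)$ is locally Lipschitz on $[0,T]\times\mathbb R^d$ and solves (1) a.e., with the stated initial data. Each $\bar\rho_t$ is a probability density and each $\bar v_t$ is a gradient. Moreover,

$$
|\bar v_t(0)|\le L,\qquad \mathrm{Lip}(\bar v_t)\le L,\qquad |\nabla\bar\ell_t(x)|\le L\langle x\rangle,\qquad \int\langle x\rangle^{2+2\theta}d\rho_0\le L .
$$

If $\theta>0$, we also require that for $r\le1$ the essential oscillations of $D\bar v_t$, $\nabla\bar\ell_t$ and $D^2V$ on $B(x,r)$ are at most $Lr^\theta\langle x\rangle$.

For $\theta=0$, the oscillation bounds hold automatically with $C$ in place of $L$. Since $\bar v$ is Lipschitz, $\bar\rho_t=(\bar X_t)_\sharp\rho_0$ and $C^{-1}\langle x\rangle\le\langle\bar X_t(x)\rangle\le C\langle x\rangle$. Call a probability density *tame* if its moment of order $2+2\theta$ is at most $C$. Then every $\bar\rho_t$ is tame.

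### A.3 Consistency of the Mollified Flow

Let $\chi\ge0$ be a smooth even mollifier supported in the unit ball. Using convolution in space only, set

$$
h=\sqrt{\bar\tau},\qquad \eta=h^{1+\theta},\qquad u=\bar v*\chi_h,\qquad p=\bar\ell*\chi_h,\qquad \mathsf D=\partial_t+u\cdot\nabla .
$$

Then $\bar\tau\le\eta\le1$, $u_0=0$, and each $u_t$ is an $L$-Lipschitz gradient. A subscript $k$ on an exact or mollified quantity denotes the time $t_k$.

**Lemma 1.** *For a.e. $t$ and every $x$,*

$$
|u|+|\nabla p|+|\mathsf Du|\le C\langle x\rangle,\qquad |u-\bar v|+|p-\bar\ell|\le C\eta\langle x\rangle, \tag{3}
$$

$$
|\mathsf Dp+\nabla\cdot u|+|\mathsf Du+\alpha u+\nabla(p+V)|\le C\eta\langle x\rangle, \tag{4}
$$

$$
|\mathsf D\nabla p|+|\mathsf D(Du)|\le C(\eta/\bar\tau)\langle x\rangle. \tag{5}
$$

*Proof.* The bounds on $u$ and $\nabla p$ are immediate. Since $\chi$ is even, a locally Lipschitz $f$ satisfies $|f*\chi_h-f|(x)\le h\operatorname{osc}_{B(x,h)}\nabla f$. This gives the second part of (3), and also $|\nabla V*\chi_h-\nabla V|\le C\eta\langle x\rangle$.

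Let $f$ be $\bar\ell$ or a component of $\bar v$, and let $F=\partial_tf+\bar v\cdot\nabla f$. Then

$$
\mathsf D(f*\chi_h)=F*\chi_h+c_f,\qquad c_f(x)=\int\chi_h(x-z)\,(u(x)-\bar v(z))\cdot\nabla f(z)\,dz. \tag{6}
$$

On the support of the kernel, $|u(x)-\bar v(z)|\le2Lh$. Also $\int\chi_h(x-z)(u(x)-\bar v(z))\,dz=0$, so a constant may be subtracted from $\nabla f$. Therefore

$$
|c_f|\le Ch\operatorname{osc}_{B(x,h)}\nabla f\le C\eta\langle x\rangle .
$$

Together with (1), this proves (4).

Differentiating the integral gives $|\nabla c_f|\le C\sup_{B(x,h)}|\nabla f|\le C\langle x\rangle$. Now differentiate (6), and use $|\nabla(G*\chi_h)|\le Ch^{-1}\operatorname{osc}_{B(x,h)}G$ for $G=\nabla\cdot\bar v$ and $G=\nabla(\bar\ell+V)$. As $h^{\theta-1}=\eta/\bar\tau\ge1$, we obtain

$$
|\mathsf D\nabla p|+|\mathsf D(Du)+\alpha Du|\le C(\eta/\bar\tau)\langle x\rangle .
$$

By (4), we also have $|\mathsf Du+\alpha u|\le C\langle x\rangle$. Under Assumption 2(a), the lemma follows.

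Under 2(b), a Lipschitz function $z$ with $z(0)=0$ and $\dot z+(c/t)z=G$ satisfies

$$
\alpha(t)z(t)=c\int_0^1r^cG(rt)\,dr. \tag{7}
$$

Apply this to $u$ and $Du$ along a trajectory of $u$, on which $\langle\cdot\rangle$ changes by a bounded factor. It gives $|\alpha u|\le C\langle x\rangle$ and $|\alpha Du|\le C(\eta/\bar\tau)\langle x\rangle$, and the lemma follows again. ∎

Fix $k$, and write $\tau=\tau_k$ and $\bar N=\iota-\tau u_{k+1}$. Define the residuals $r_k$ and $g_k$ by

$$
\tau r_k=(1+\alpha_k\tau)u_{k+1}-u_k\circ\bar N+\tau\nabla(p_{k+1}+V),\qquad
\tau g_k=p_k\circ\bar N+\log\det D\bar N-p_{k+1}.
$$

**Lemma 2** (Residuals). *With $\psi(y)=\eta\langle y\rangle+\bar\tau\langle y\rangle^2$,*

$$
|r_k(y)|\le C(\eta+\kappa_k)\langle y\rangle,\qquad |g_k(y)|\le C\psi(y),\qquad
\|\bar X_{k+1}-\bar X_k-\tau u_{k+1}\circ\bar X_{k+1}\|_{\rho_0}\le C\tau\eta .
$$

*Proof.* Let $\dot\xi=u_t(\xi)$ with $\xi(t_{k+1})=y$, and let $t\in[t_k,t_{k+1}]$. By (3), $|u_t(\xi(t))-u_{k+1}(y)|\le C\tau\langle y\rangle$. Hence $|\xi(t_k)-\bar N(y)|\le C\tau^2\langle y\rangle$, and

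$$
u_k(\xi(t_k))=u_k(\bar Ny)+O(\tau^2\langle y\rangle),\qquad p_k(\xi(t_k))=p_k(\bar Ny)+O(\tau^2\langle y\rangle^2).
$$

By (5) and Assumption 1, the values of $\nabla(p+V)$ and $Du$ at $(t,\xi(t))$ differ from those at $(t_{k+1},y)$ by $O(\eta\langle y\rangle)$. Furthermore,

$$
\frac1\tau\int_{t_k}^{t_{k+1}}\alpha(t)u_t(\xi(t))\,dt=\alpha_ku_{k+1}(y)+O((\eta+\kappa_k)\langle y\rangle).
$$

Under 2(a) this is immediate. Under 2(b) it follows from (7): by (4) and (5), the function $G$ there is within $O(\eta\langle y\rangle)$ of a function with Lipschitz constant $C(\eta/\bar\tau)\langle y\rangle$.

Now integrate (4) along $\xi$ over $[t_k,t_{k+1}]$, and use $\log\det D\bar N=-\tau\nabla\cdot u_{k+1}+O(\tau^2)$. This gives the bounds on $r_k$ and $g_k$.

For the last bound, integrate $\partial_t\bar X=\bar v\circ\bar X$ and use $|\bar v-u|\le C\eta\langle x\rangle$, $|\partial_tu|\le C\langle x\rangle$ and $\mathrm{Lip}(u_t)\le L$. ∎

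### A.4 An Inequality for a Single A-JKO or IA-JKO Step

The map $\bar N$ is the gradient of a smooth strongly convex function. Its inverse $\bar M$ is the gradient of the Legendre transform. Thus $\bar M\in\mathcal C_k$, and $\langle\bar Mx\rangle\le C\langle x\rangle$. Write

$$
M=M_k,\qquad a=\frac{M-\iota}\tau=v_{k+1}\circ M,\qquad b=\frac{\bar M-\iota}\tau=u_{k+1}\circ\bar M,\qquad \delta=a-b .
$$

**Proposition 1.** *Consider IA-JKO, or A-JKO with $\mathrm{Lip}(v_j)\le L$ for all $j\le k+1$ and $\varepsilon_k:=0$. Then*

$$
E(\rho_{k+1})+\big((1+\alpha_k\tau)a-v_k,\delta\big)_{\rho_k}\le E(\bar M_\sharp\rho_k)+C\tau\|\delta\|_{\rho_k}^2+\varepsilon_k/\tau. \tag{8}
$$

*Proof.* **IA-JKO.** The entropy of $M'_\sharp\rho_k$ is a convex function of $M'\in\mathcal C_k$ (Ambrosio et al., 2008, Proposition 9.3.9). Hence $J_k$ is $(s_k^{-1}-L)$-convex. Apply this to

$$
J_k(M)-\varepsilon_k\le J_k((1-\tau)M+\tau\bar M)
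$$

and divide by $\tau$. The result is

$$
J_k(M)+\frac{1-\tau}2(s_k^{-1}-L)\|M-\bar M\|_{\rho_k}^2\le J_k(\bar M)+\varepsilon_k/\tau .
$$

We have $M-\bar M=\tau\delta$ and $\tau^2/s_k\le1+L$. So the coefficient on the left may be replaced by $1/(2s_k)$ at the cost of $C\tau\|\delta\|_{\rho_k}^2$. Then (8) follows from the identity

$$
\frac{|M-Y_k|^2-|\bar M-Y_k|^2+|M-\bar M|^2}{2s_k}=\frac{(M-Y_k)\cdot(M-\bar M)}{s_k}=\big((1+\alpha_k\tau)a-v_k\big)\cdot\delta .
$$

**A-JKO.** By (2), $M$ is the inverse of the bi-Lipschitz map $N=\iota-\tau v_{k+1}$. By induction, $\rho_{k+1}>0$ a.e. The Brenier map from $\rho_{k+1}$ to $\mu_k$ is $S=Y_k\circ N$. Since $S$ is a gradient, there is a function $W$ with

$$
\nabla W=\frac{S-\iota}{s_k}=\frac{v_k\circ N-(1+\alpha_k\tau)v_{k+1}}\tau,\qquad \mathrm{Lip}(\nabla W)\le C/\tau .
$$

The first variation of a JKO step (Jordan et al., 1998) gives

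$$
\int\big[(\nabla V-\nabla W)\cdot\xi-\nabla\cdot\xi\big]\,d\rho_{k+1}=0\qquad\text{for all }\xi\in C_c^\infty .
$$

So $\rho_{k+1}e^{V-W}$ has zero distributional gradient, and we normalize $W$ so that $\rho_{k+1}=e^W\pi$. It follows that

$$
\begin{aligned}
E(\bar M_\sharp\rho_k)-E(\rho_{k+1})&=\mathrm{KL}(\bar M_\sharp\rho_k\|\rho_{k+1})+\int(W\circ\bar M-W\circ M)\,d\rho_k\\
&\ge-\tau(\nabla W\circ M,\delta)_{\rho_k}-C\tau\|\delta\|_{\rho_k}^2 .
\end{aligned}
$$

As $-\tau\nabla W\circ M=(1+\alpha_k\tau)a-v_k$, this is (8). ∎

### A.5 A Weighted Pinsker Inequality

The residual $g_k$ grows quadratically, and we control no moment of $\rho_k$ beyond the second. The next lemma handles this. For probability densities put

$$
[\mu-\nu]=\int\psi\,|\mu-\nu|,\qquad H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_{L^2}.
$$

Recall that $H^2\le\min\{2,\mathrm{KL}(\mu\|\nu)\}$. By Cauchy–Schwarz,

$$
\int\langle x\rangle|\mu-\nu|\le H(\mu,\nu)\big(\|\langle x\rangle\|_\mu+\|\langle x\rangle\|_\nu\big). \tag{9}
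$$

**Lemma 3.** *If $\nu$ is tame, then $[\mu-\nu]\le C(\eta^2+H^2(\mu,\nu)+W_2^2(\mu,\nu))$. If $\mu$ is also tame, the last term can be omitted.*

*Proof.* We have $\|\langle x\rangle\|_\mu\le\|\langle x\rangle\|_\nu+W_2$. So (9) and Young's inequality bound the contribution of $\eta\langle x\rangle$ in both cases.

Let $q=\bar\tau\langle x\rangle^2$. Then

$$
q(\nu-\mu)_+\le q^{1+\theta}\nu+(\sqrt\mu-\sqrt\nu)^2 .
$$

This is clear where $q>1$. Where $q\le1$, it follows from $(\nu-\mu)_+\le2\sqrt\nu\,|\sqrt\mu-\sqrt\nu|$ and $q^2\le q^{1+\theta}$. Integrating gives $\int q(\nu-\mu)_+\le C\eta^2+H^2$.

If $\mu$ is tame, exchange $\mu$ and $\nu$ to conclude. Otherwise write $|\mu-\nu|=2(\nu-\mu)_++(\mu-\nu)$, and use

$$
\int q\,(\mu-\nu)\le\bar\tau W_2(C+W_2)\le C(\eta^2+W_2^2).\qquad∎
$$

### A.6 Convergence to the AIGF

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let (1) have a solution of class $\theta\in[0,1]$ on $[0,T]$. There are $C,\tau_*>0$, depending only on $d,L,T$, such that on every grid with $\bar\tau\le\tau_*$, every IA-JKO sequence satisfies*

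$$
\max_{k\le K}\mathrm{Err}_k\le C\Big(\bar\tau^{1+\theta}+\sum_{k<K}\tau_k\kappa_k^2+\sum_{k<K}\frac{\varepsilon_k}{\tau_k}\Big).
$$

*The same bound, with $\varepsilon_k=0$, holds for every A-JKO sequence with $\max_k\mathrm{Lip}(v_k)\le L$.*

*Proof.* Let $\sigma_k=e^{p_k}/\int e^{p_k}$ and $D_k=\|X_k-\bar X_k\|_{\rho_0}$, so that $W_2(\rho_k,\bar\rho_k)\le D_k$. We derive a recursion for

$$
R_k=\mathrm{KL}(\rho_k\|\sigma_k)+\tfrac12\|v_k-u_k\|_{\rho_k}^2+D_k^2 .
$$

**Comparison densities.** Jensen's inequality gives $e^{p_k}\le\bar\rho_k*\chi_h$ and $\int e^{p_k}\ge\exp\int(p_k-\bar\ell_k)\,d\bar\rho_k\ge1/C$. Hence $\sigma_k$ is tame.

Whenever $\log(\mu/\nu)=f+\text{const}$ with $f$ integrable for both densities,

$$
\mathrm{KL}(\mu\|\nu)\le\mathrm{KL}(\mu\|\nu)+\mathrm{KL}(\nu\|\mu)=\int f\,(\mu-\nu). \tag{10}
$$

By (3), (9) and (10), $\mathrm{KL}(\bar\rho_k\|\sigma_k)\le C\eta\,\mathrm{KL}(\bar\rho_k\|\sigma_k)^{1/2}$. Thus $\mathrm{KL}(\bar\rho_k\|\sigma_k)\le C\eta^2$, and in particular $R_0\le C\eta^2$. Lemma 3 and the triangle inequality for $H$ then give

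$$
[\rho_k-\bar\rho_k]+[\bar\rho_k-\sigma_k]\le C(\eta^2+R_k). \tag{11}
$$

**Entropy of the competitor.** The density $\nu=\bar M_\sharp\sigma_k$ is tame, and $\log(\nu/\sigma_{k+1})=\tau g_k+\text{const}$. By (10) and Lemmas 2 and 3,

$$
\mathrm{KL}(\nu\|\sigma_{k+1})\le C\tau\big(\eta^2+\mathrm{KL}(\nu\|\sigma_{k+1})\big).
$$

For small $\bar\tau$, this gives $\mathrm{KL}(\nu\|\sigma_{k+1})\le C\tau\eta^2$. KL is invariant under the diffeomorphism $\bar M$. Using (11) and $\psi\circ\bar M\le C\psi$, we therefore get

$$
\begin{aligned}
\mathrm{KL}(\bar M_\sharp\rho_k\|\sigma_{k+1})&=\mathrm{KL}(\rho_k\|\sigma_k)+\mathrm{KL}(\nu\|\sigma_{k+1})+\tau\int g_k\circ\bar M\;(\rho_k-\sigma_k)\\
&\le\mathrm{KL}(\rho_k\|\sigma_k)+C\tau(\eta^2+R_k).
\end{aligned}\tag{12}
$$

**Cancellation of the force.** Let $w=p_{k+1}+V$. On $\mathcal P_2(\mathbb R^d)$ we have $E(\rho)=\mathrm{KL}(\rho\|\sigma_{k+1})+\int w\,d\rho+\text{const}$. By the definition of $r_k$,

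$$
\nabla w=f+r_k,\qquad f=\frac{u_k\circ\bar N-(1+\alpha_k\tau)u_{k+1}}\tau .
$$

Here $\mathrm{Lip}(f)\le C/\tau$ and $\tau f\circ\bar M=u_k-(1+\alpha_k\tau)b$. On the segment from $\bar Mx$ to $Mx$, Lemma 2 gives $|r_k|\le C(\eta+\kappa_k)(\langle x\rangle+\tau|\delta|)$. Integrating $\nabla w$ along this segment yields

$$
w\circ M-w\circ\bar M\ge\big(u_k-(1+\alpha_k\tau)b\big)\cdot\delta-C\tau|\delta|^2-C\tau(\eta+\kappa_k)^2\langle x\rangle^2 .
$$

Insert this and (12) into (8). Since $\|\langle x\rangle\|_{\rho_k}\le C+D_k$ and $\eta+\kappa_k\le C$,

$$
\begin{aligned}
&\mathrm{KL}(\rho_{k+1}\|\sigma_{k+1})+\big((1+\alpha_k\tau)\delta-(v_k-u_k),\delta\big)_{\rho_k}\\
&\qquad\le\mathrm{KL}(\rho_k\|\sigma_k)+C\tau\big(\|\delta\|_{\rho_k}^2+R_k+\eta^2+\kappa_k^2\big)+\varepsilon_k/\tau .
\end{aligned}\tag{13}
$$

The inner product is at least $\frac12\|\delta\|_{\rho_k}^2-\frac12\|v_k-u_k\|_{\rho_k}^2$.

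**Velocities and particles.** We have $(v_{k+1}-u_{k+1})\circ M=\delta+u_{k+1}\circ\bar M-u_{k+1}\circ M$. Hence

$$
\|v_{k+1}-u_{k+1}\|_{\rho_{k+1}}\le(1+\tau L)\|\delta\|_{\rho_k}. \tag{14}
$$

Since $X_{k+1}=X_k+\tau v_{k+1}\circ X_{k+1}$, Lemma 2 and (14) give $(1-\tau L)D_{k+1}\le D_k+C\tau(\|\delta\|_{\rho_k}+\eta)$. Therefore

$$
D_{k+1}^2\le(1+C\tau)D_k^2+C\tau(\|\delta\|_{\rho_k}^2+\eta^2). \tag{15}
$$

**Conclusion.** Add (13) and (15), move the terms in $\|\delta\|_{\rho_k}^2$ to the left, and apply (14). This gives

$$
(1-C\tau_k)R_{k+1}\le(1+C\tau_k)R_k+C\tau_k(\eta^2+\kappa_k^2)+\varepsilon_k/\tau_k .
$$

By the discrete Grönwall lemma, $\max_kR_k$ obeys the asserted bound. Finally, (3) and (11) give

$$
\mathrm{KL}(\rho_k\|\bar\rho_k)=\mathrm{KL}(\rho_k\|\sigma_k)-\mathrm{KL}(\bar\rho_k\|\sigma_k)+\int(p_k-\bar\ell_k)(\rho_k-\bar\rho_k)\le C(R_k+\eta^2),
$$

and $\|U_k-\bar U_k\|_{\rho_0}\le\|v_k-u_k\|_{\rho_k}+LD_k+C\eta$. Thus $\mathrm{Err}_k\le C(R_k+\eta^2)$. ∎

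## B LOWER BOUND

**Theorem 5.** *Let $d=1$, $T=1$, $\alpha=\alpha_k=0$ and $\theta\in[0,1]$. There are a smooth convex $V$ and constants $L,c>0$ with the following property. For every large $K$, there is a solution of class $\theta$ with constant $L$ for which exact IA-JKO with step $\tau=1/K$ satisfies $\max_k\mathrm{Err}_k\ge c\tau^{1+\theta}$.*

*Proof.* Let $V$ be smooth, convex, constant on $[-6,6]$ and quadratic at infinity. Let $\zeta\in C_c^\infty((-4,4);[0,1])$ be even and equal to $1$ on $[-3,3]$. For $n\ge1$ and a small constant $c_0\le\frac12$, put

$$
A=c_0n^{-1-\theta},\qquad \rho_0=(1+A\zeta\sin nx)\,\pi,\qquad \phi=\log(\rho_0/\pi).
$$

Then $\rho_0$ has mass one, and $E(\rho_0)\le\int(\rho_0/\pi-1)^2d\pi\le A^2$. Also $|\phi^{(j)}|\le CAn^j$ for $j\le2$. In this proof, $C$ is independent of $n$ and $c_0$.

**The exact solution.** Consider the system for the Riemann invariants,

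$$
\partial_tz_\pm+(\bar v\pm1)\partial_xz_\pm=0,\qquad \bar v=\tfrac12(z_++z_-),\qquad z_\pm(0)=\pm\phi .
$$

It has a smooth solution for as long as the $C^1$ norm stays bounded (Majda, 1984, Chapter 2). Along the corresponding characteristics, $z_\pm$ is constant and

$$
\tfrac d{dt}\partial_xz_\pm=-\partial_x\bar v\,\partial_xz_\pm,\qquad
\tfrac d{dt}\partial_x^2z_\pm=-2\partial_x\bar v\,\partial_x^2z_\pm-\partial_x^2\bar v\,\partial_xz_\pm .
$$

Since $An\le c_0$, for small $c_0$ the solution exists on $[0,1]$ and satisfies $|\partial_x^jz_\pm|\le CAn^j$ for $j\le2$. It is supported in $(-6,6)$, where $V'=0$. Consequently $\bar v$ and $\bar\ell=\frac12(z_+-z_-)-V$ solve (1).

The oscillation of $\partial_xz_\pm$ at scale $r$ is at most $CAn\min(1,nr)\le Cr^\theta$. So the solution has class $\theta$, with $L$ independent of $n$.

We have $(\partial_t\pm\partial_x)z_\pm=O(A^2n)$, $|\bar X_t-\iota|\le CA$ and $|\partial_x\bar v|\le CAn$. Hence

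$$
\bar U_t(x)=-A\cos(nx)\sin(nt)+O(c_0A)\qquad(|x|\le2). \tag{16}
$$

**Dissipation of the scheme.** Here $J_k$ is $\tau^{-2}$-convex, so $J_k(M_k)+\|M_k-\iota\|_{\rho_k}^2/(2\tau^2)\le J_k(\iota)$. This reads

$$
E(\rho_{k+1})+\tfrac12\|U_{k+1}\|_{\rho_0}^2+\tfrac12\|U_{k+1}-U_k\|_{\rho_0}^2\le E(\rho_k)+\tfrac12\|U_k\|_{\rho_0}^2 .
$$

Summing over $k$ gives

$$
\sum_{k<K}\|U_{k+1}-U_k\|_{\rho_0}^2\le2A^2. \tag{17}
$$

**Comparison.** There is $c_1>0$, depending only on $V$, with $\|\mathbf 1_{[-2,2]}\cos(n\,\cdot)\|_{\rho_0}\ge4c_1$. Take $n=6\sqrt K/c_1$, so that $n\tau\to0$.

For large $K$, choose a grid time within $\tau$ of each point $(i+\frac12)\pi/n$ in $[0,1]$. At these times $\sin(nt)$ alternates in sign and has modulus at least $\frac12$. There are at least $n/4$ consecutive pairs. By (16), if $c_0$ is small, $\bar U$ changes by at least $3c_1A$ in $L^2(\rho_0)$ across each pair.

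Suppose that $\mathrm{Err}_k\le c_1^2A^2$ for all $k$. Then $U$ changes by at least $c_1A$ across each pair. Cauchy–Schwarz gives

$$
\sum_{k<K}\|U_{k+1}-U_k\|_{\rho_0}^2\ge\frac{(c_1An/4)^2}K=\frac94A^2,
$$

which contradicts (17). Hence $\max_k\mathrm{Err}_k>c_1^2A^2=c\tau^{1+\theta}$. ∎

## C ABSENCE OF FOLDING FOR A-JKO

Let $C_b^\infty$ be the space of smooth functions that are bounded with all their derivatives. Let $|f|_n$ be the largest supremum norm of a partial derivative of order at most $n$ of a component of $f$. Write

$$
\ell_k=\log\rho_k,\qquad Z_k=(\nabla\ell_k,Dv_k),\qquad \bar Z_t=(\nabla\bar\ell_t,D\bar v_t).
$$

Constants may now depend on the data, but never on the grid.

**Assumption 3** (Smooth data). *$D^2V$ and $\nabla\log\rho_0$ belong to $C_b^\infty$, and $\rho_0$ has a finite fourth moment. The friction $\alpha\ge0$ is bounded and Lipschitz, and $\alpha_k=\alpha(t_k)$.*

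A solution is *smooth* on $[0,T]$ if $\sup_t|\bar Z_t|_n<\infty$ for every $n$. Under Assumption 3, a smooth solution has class 1 for some $L$.

### C.1 Regularity of a Single Step

**Lemma 4.** *For $n\ge1$ and $B>0$, there are $C_B,\tau_B>0$ with the following property. Suppose that $Z_k\in C_b^\infty$, $|Z_k|_{n+5}\le B$ and $\tau=\tau_k\le\tau_B$. Then $Y_k$ is a diffeomorphism, $Z_{k+1}\in C_b^\infty$, and $|Z_{k+1}|_n\le|Z_k|_n+C_B\tau$. Moreover, with $N=\iota-\tau v_{k+1}=M_k^{-1}$,*

$$
(1+\alpha_k\tau)v_{k+1}+\tau\nabla(\ell_{k+1}+V)=v_k\circ N,\qquad \ell_{k+1}=\ell_k\circ N+\log\det DN. \tag{18}
$$

*Proof.* Write $s=s_k$. For small $\tau$, the map $Y_k$ is a diffeomorphism, and

$$
m=\log\mu_k=(\ell_k-\log\det DY_k)\circ Y_k^{-1}
$$

satisfies $|\nabla m|_{n+4}\le C_B$.

**Construction.** We solve

$$
\ell=m\circ S+\log\det DS,\qquad S=\iota+s\nabla(\ell+V). \tag{19}
$$

Put $P=\iota+s\nabla V$ and $\ell=m\circ P+\varphi$. The equation becomes

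$$
(1-s\Delta)\varphi=\mathcal G(\varphi):=m\circ S-m\circ P+\log\det DS-s\Delta\varphi .
$$

Let $\|\cdot\|$ be the norm of $C_b^{n+2,1/2}$, and let $\|\varphi\|_*=\|\varphi\|+\sqrt s\|\nabla\varphi\|+s\|D^2\varphi\|$. Then $\|(1-s\Delta)^{-1}G\|_*\le C\|G\|$ uniformly in $s\le1$. For the first two terms, the convolution kernels have $L^1$ norms independent of $s$. For the third, this is the rescaled Schauder estimate.

We have $DS=I+sD^2(V+m\circ P)+sD^2\varphi$, so $\|\mathcal G(0)\|\le C_Bs$. The derivative of $\mathcal G$ is

$$
\mathcal G'(\varphi)\dot\varphi=s(\nabla m\circ S)\cdot\nabla\dot\varphi+s\operatorname{tr}\big[((DS)^{-1}-I)D^2\dot\varphi\big].
$$

Fix $\Lambda$. For small $s$, on the ball $\|\varphi\|_*\le\Lambda s$, this has norm at most $C_B(\sqrt s+\Lambda s)\|\dot\varphi\|_*$. Choose $\Lambda$ large and then $s$ small. The contraction principle gives a solution with $\|\varphi\|_*\le C_Bs$.

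For fixed $s$, the equation is uniformly elliptic. Differentiating it and applying Schauder estimates on unit balls repeatedly gives $\varphi\in C_b^\infty$.

**Minimality.** Since $DS=I+O(s)$, the map $S$ is a bi-Lipschitz gradient of a convex function. By (19), it pushes $\rho=e^\ell$ forward to $\mu_k$. In particular $\rho\in\mathcal P_2(\mathbb R^d)$.

Let $W=\ell+V$. For each $z$, the function $y\mapsto W(y)+|y-z|^2/(2s)$ is convex and is minimized at $S^{-1}z$. Integrating against an optimal coupling of $\mu_k$ with any $\rho'\in\mathcal P_2(\mathbb R^d)$ gives

$$
\int W\,d\rho'+\frac{W_2^2(\mu_k,\rho')}{2s}\ge\int W\,d\rho+\frac{W_2^2(\mu_k,\rho)}{2s}.
$$

As $E(\rho')=\mathrm{KL}(\rho'\|\rho)+\int W\,d\rho'$, the unique proximal minimizer is $\rho_{k+1}=\rho$.

**Bounds.** We have $N=Y_k^{-1}\circ S$, which gives (18) and $|DN-I|_n\le C_B\tau$. Also

$$
Dv_{k+1}=\beta_k(Dv_k\circ N)DN-\beta_k\tau D^2W,\qquad
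\ell_{k+1}=(\ell_k-\log\det DY_k)\circ Y_k^{-1}\circ P+\varphi .
$$

Here $|D^2W|_n\le C_B$ and $|D(Y_k^{-1}\circ P)-I|_n\le C_B\tau$. The chain rule gives $|Z_{k+1}|_n\le|Z_k|_n+C_B\tau$. ∎

### C.2 Propagation of Derivatives

Lemma 4 loses five derivatives. An energy estimate recovers them.

**Lemma 5.** *Let $n\ge d+7$ and $A,T>0$. There are $B,\tau_A>0$ with the following property. Suppose that $\bar\tau\le\tau_A$, $t_k\le T$, and that the iterates up to index $k$ satisfy (18), with $Z_j\in C_b^\infty$ and $|Z_j|_n\le A$. Then $|Z_j|_{n+5}\le B$ for all $j\le k$.*

*Proof.* Constants may depend on $n$, $A$ and $T$. The maps $X_j$ are uniformly bi-Lipschitz. Fix $z\in\mathbb R^d$ and put $\omega_j=\exp(-\langle X_j^{-1}-z\rangle)$. Then $|\nabla\omega_j|\le C\omega_j$, $\int\omega_j\le C$, and $\omega_{j+1}=\omega_j\circ N$ with $N=M_j^{-1}$. Define

$$
\mathcal E_j=1+\sum_{1\le|\gamma|\le2n}\int\big(|\partial^\gamma\ell_j|^2+|\partial^\gamma v_j|^2\big)\omega_j .
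$$

Let $\tau=\tau_j$, $\lambda=\partial^\gamma\ell_{j+1}$, $\vartheta=\partial^\gamma v_{j+1}$ and $\Gamma=(I-\tau Dv_{j+1})^{-1}$. Applying $\partial^\gamma$ to (18) gives

$$
\vartheta+\tau\nabla\lambda=(\partial^\gamma v_j)\circ N+O(\tau\Theta),\qquad
\lambda+\tau\operatorname{tr}(\Gamma D\vartheta)=(\partial^\gamma\ell_j)\circ N+O(\tau\Theta), \tag{20}
$$

where

$$
\Theta=1+\sum_{1\le|\gamma'|\le2n}\Big(|\partial^{\gamma'}(\ell_{j+1},v_{j+1})|+|\partial^{\gamma'}(\ell_j,v_j)|\circ N\Big).
$$

To see this, note first that the friction and potential terms are $O(\tau\Theta)$. Each remaining term in the chain rule carries a factor $\tau$. Up to a bounded coefficient, it is a product of derivatives of $Z_j$ and $Z_{j+1}$, each of order at most $2n-1$, with total order at most $2n$. At most one factor has order above $n$, and the others are bounded by $A$.

Multiply (20) by $\vartheta\omega_{j+1}$ and $\lambda\omega_{j+1}$, add, and integrate. After an integration by parts, the terms with the most derivatives become

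$$
\tau\int\nabla\lambda\cdot(I-\Gamma)\vartheta\,\omega_{j+1}+O\Big(\tau\int\Theta^2\omega_{j+1}\Big).
$$

The first equation of (20) gives $\tau|\nabla\lambda|\le C\Theta$, and $|I-\Gamma|\le C\tau$. So the first integral is also $O(\tau\int\Theta^2\omega_{j+1})$.

Apply Young's inequality, change variables using $\det DN=1+O(\tau)$, and sum over $\gamma$. We obtain

$$
(1-C\tau)\mathcal E_{j+1}\le(1+C\tau)\mathcal E_j .
$$

Thus $\mathcal E_j\le C$ uniformly in $z$. The weight $\omega_j$ is bounded below on $B(X_j(z),1)$, so $Z_j$ is bounded in $H^{2n-1}$ on every unit ball. Since $2n-1>n+5+d/2$, Sobolev embedding completes the proof. ∎

### C.3 Convergence of A-JKO for Smooth Data

**Theorem 6.** *Let Assumptions 1 and 3 hold.*

1. *There is $T_0>0$ such that (1) has a smooth solution on $[0,T_0]$.*
2. *Let $T=T_0$. Alternatively, let $\langle x\rangle D^3V$ be bounded, and let $T$ be any time for which a smooth solution exists on $[0,T]$. Then, on all sufficiently fine grids, A-JKO is well defined, every $Y_k$ is a diffeomorphism, and $|Z_k|_0\le C$. Both A-JKO and exact IA-JKO satisfy $\max_k\mathrm{Err}_k\le C\bar\tau^2$.*

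*Proof.* Fix $n=d+7$. Once a smooth solution exists and $|Z_k|_0\le C$, the error bound follows from Theorem 4.

**Short times.** Take $A=|Z_0|_n+1$, and take $B$ from Lemma 5 with horizon $1$. Let $T_0=\min(1,1/C_B)$. Applying Lemmas 5 and 4 alternately shows that the iterates exist and satisfy $|Z_k|_n\le|Z_0|_n+C_Bt_k\le A$ for $t_k\le T_0$. Further applications of Lemma 5, with $n+5,n+10,\dots$, bound each higher norm as $\bar\tau\to0$.

By (18),

$$
X_{j+1}=X_j+\tau_jU_{j+1},\qquad (1+\alpha_j\tau_j)U_{j+1}=U_j-\tau_j\nabla V(X_{j+1})+O(\tau_j), \tag{21}
$$

uniformly in $x$. Hence $|X_j|+|U_j|\le C\langle x\rangle$, and so $|v_j|\le C\langle x\rangle$. Now (18) shows that the time interpolants of $(\ell_j,v_j)$ are locally equi-Lipschitz. A subsequence converges locally uniformly, with all spatial derivatives. Dividing (18) by $\tau$ shows that the limit solves (1).

Mass is conserved because $\bar v$ is Lipschitz. The matrix $\Omega=D\bar v-D\bar v^\top$ vanishes initially and satisfies

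$$
(\partial_t+\bar v\cdot\nabla)\Omega=-\alpha\Omega-\Omega D\bar v-D\bar v^\top\Omega .
$$

So $\Omega=0$, and $\bar v_t$ is a gradient. This proves part 1, and part 2 for $T=T_0$.

**Longer times.** Let $A=\sup_{t\le T}|\bar Z_t|_n+2$. Suppose that the iterates have been constructed by Lemma 4 up to index $k$, with $|Z_j|_n\le A$ for $j\le k$. Lemma 5 gives $|Z_j|_{n+5}\le B$. We show that $|Z_k|_n\le A-1$ once $\bar\tau$ is below a threshold independent of $k$. Lemma 4 then continues the induction.

Put $\zeta_j=Z_j\circ X_j$ and $F_j=DX_j$. We have

$$
F_{j+1}=(I-\tau_jDv_{j+1}\circ X_{j+1})^{-1}F_j .
$$

By the chain rule and Grönwall's lemma, $\zeta_j$, $F_j$ and $F_j^{-1}$ are bounded in $|\cdot|_{n+5}$. The same holds for $\bar\zeta=\bar Z\circ\bar X$, $\bar F=D\bar X$ and $\bar F^{-1}$.

Differentiate (1) once, and write $\bar Z=(g,G)$. The equation for $g_l$ contains $\sum_i\partial_iG_{il}$, and the equation for $G_{il}$ contains $\partial_ig_l$. The system is therefore symmetric. In particle coordinates it has the form

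$$
\partial_t\bar\zeta+\sum_{i,l}(\bar F^{-1})_{li}\,\mathcal A_i\,\partial_l\bar\zeta=Q_t(\bar\zeta)-(0,D^2V\circ\bar X),\qquad \partial_t\bar F=\bar\zeta^{(2)}\bar F. \tag{22}
$$

Here the $\mathcal A_i$ are constant symmetric matrices, $Q_t(g,G)=(-G^\top g,\,-G^2-\alpha(t)G)$, and $\bar\zeta^{(2)}$ is the matrix component of $\bar\zeta$.

Differentiating (18) once shows that the piecewise linear interpolants $(\zeta,F)$ satisfy the same system on $[0,t_k]$, up to an error that is uniformly $O(\bar\tau+\Delta)$, where

$$
\Delta=\max_{j\le k}|D^2V\circ X_j-D^2V\circ\bar X_{t_j}|_0 .
$$

Here we used that $D^2V\circ\bar X_t$ is Lipschitz in $t$ uniformly in $x$, because $|D^3V||\bar v|$ is bounded.

Subtract the two systems, multiply by $(\zeta-\bar\zeta,F-\bar F)e^{-\langle x-z\rangle}$, and integrate the symmetric terms by parts. Grönwall's lemma gives

$$
\sup_z\int\big(|\zeta_k-\bar\zeta_{t_k}|^2+|F_k-\bar F_{t_k}|^2\big)e^{-\langle x-z\rangle}dx\le C(\bar\tau+\Delta)^2. \tag{23}
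$$

We next show that $\Delta\to0$ as $\bar\tau\to0$, uniformly in $k$. Since $\nabla\bar\ell$ is bounded, the exact particles satisfy (21) with errors $O(\tau_j(1+\bar\tau\langle x\rangle))$. Hence $|X_j-\bar X_{t_j}|\le C(1+\bar\tau\langle x\rangle)$. We also have $\langle\bar X_t(x)\rangle\ge\langle x\rangle/C$ and $|D^3V|\le C/\langle x\rangle$. For large $R$ and small $\bar\tau$, the region $|x|\ge R$ therefore contributes at most $C(R^{-1}+\bar\tau)$ to $\Delta$.

On $|x|\le R$, we apply Theorem 4 on $[0,t_k]$, which the induction hypothesis permits. It gives $\|X_j-\bar X_{t_j}\|_{\rho_0}\le C\bar\tau$. These maps are equi-Lipschitz and $\rho_0$ is continuous and positive, so their difference tends to zero uniformly on $|x|\le R$. Thus $\Delta\to0$.

Interpolating between (23) and the bounds in $|\cdot|_{n+5}$ gives

$$
|\zeta_k-\bar\zeta_{t_k}|_n+|F_k-\bar F_{t_k}|_n\to0
$$

uniformly in $k$. For $|\gamma|\le n$, the function $(\partial^\gamma Z_k)\circ X_k$ is a polynomial in the derivatives of $\zeta_k$ and $F_k^{-1}$ of order at most $n$. Hence $|Z_k|_n\le|\bar Z_{t_k}|_n+o(1)\le A-1$, which closes the induction. ∎
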